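\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[letterpaper,hmargin=0.95in,vmargin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hit}{\mathrm{hit}}

\begin{document}

\title{Marginal Feedback and Budget Levels:\\ Two Barriers for Online Budget Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online budgeted influence maximization, $n$ agents arrive in a random order, and each irrevocably receives a part of a budget $B$. The objective is monotone and submodular over the integer lattice. Avigdor-Elgrabli, Blocq, Gamzu and Orda gave a $1/(15e)$-competitive algorithm. The strongest impossibility bound that we know of, $0.36437$, is inherited from the knapsack secretary problem. We identify two further barriers.

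Suppose first that the algorithm sees only the marginal influence of the arriving agent at each budget level. We prove that it cannot be $1/4$-competitive. This remains true if it may evaluate every allocation that differs from its own in $o(n)$ agents. Marginal feedback does allow a ratio of $1/27$. It allows a ratio approaching $(e-1)/e^2\approx0.2325$ on a class containing our hard instances: agents are all-or-nothing, and at most one agent of the optimum has non-negligible influence.

Suppose next that the algorithm may evaluate every allocation to the agents seen so far. The first barrier does not apply to this setting. Here we prove that the optimal ratio is strictly below $1/e$ already for $B=2$ and separable objectives. The same problem with all-or-nothing agents is known to admit the ratio $1/e$. Hence, choosing budget levels is strictly harder than choosing agents.
\end{abstract}

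\section{Introduction}
Influence maximization asks which members of a social network should be recruited in order to start a large cascade~\cite{KKT}. An advertiser also has to decide how much to spend on each of them~\cite{AGT}. Avigdor-Elgrabli, Blocq, Gamzu and Orda~\cite{ABGO} combined the two questions. They showed that their Budgeted Triggering model yields monotone submodular functions over the integer lattice, and obtained three guarantees. Two of these, an offline ratio of $1-1/e$ and a price of anarchy of $2$, are tight. The third is a competitive ratio of $1/(15e)\approx0.025$ for agents that arrive in a random order. We ask how far it can be raised.

Their online algorithm tosses a coin. On one outcome it searches for a single dominant agent, and on the other it spreads the budget over many light agents. To see the dilemma behind this coin, imagine a store that is visited by ordinary customers and by a few celebrities. A celebrity demands the entire budget, so the first discount given to a customer rules out all celebrities. The store can measure how many new people each visitor would reach. However, as long as it has paid nobody, it cannot tell whether the customers reach different people or all reach the same ones. It therefore does not know whether they are jointly worth much more than a celebrity or much less.

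Whether the dilemma arises depends on the feedback. The informal description in~\cite{ABGO} reveals the marginal influence of the arriving agent at each budget level. We call this \emph{marginal feedback}. The formal model there reveals the influence of every allocation to the agents seen so far, and the algorithm uses this information to solve the problem on a sample. We call this \emph{full feedback}.

\subsection{Our results}
Our impossibility results hold for randomized algorithms that know $n$ and have unlimited computational power.

\smallskip\noindent{\bf A marginal feedback setting.}
We prove that no algorithm is $0.2493$-competitive (Theorem~\ref{th:quarter}). The bound holds even if the algorithm may query all allocations that differ from its current one in a sufficiently small constant fraction of the agents. The hard instances have all-or-nothing agents, so the bound also applies to the submodular knapsack secretary problem with this feedback. Moreover, each of them lies at one of the two extremes addressed by the coin: either one agent attains the optimum, or all agents are light. For functions from the Budgeted Triggering model and plain marginal feedback, we obtain the bound $1/(e+1)\approx0.269$ (Theorem~\ref{th:trigger}).

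We complement these bounds with algorithms (Theorem~\ref{th:alg}). Marginal feedback suffices for a ratio of $1/27$ on all instances, so the guarantee of~\cite{ABGO} survives the restriction. When all but one agent of an optimal allocation have negligible influence, it suffices for a ratio approaching $1/(e+2)\approx0.2119$, and $(e-1)/e^2$ if the agents are also all-or-nothing. On the latter class, the optimal ratio is thus between $0.2325$ and $0.2493$.

\smallskip\noindent{\bf A full feedback setting.}
We prove that the optimal ratio is strictly below $1/e$ for $B=2$ and functions of the form $\sum_if_i(b_i)$ (Theorem~\ref{th:two}). If each agent responds to only one budget level, this is the $1$-$2$-knapsack secretary problem, for which $1/e$ is asymptotically attainable~\cite{ALSS}. The loss is therefore caused by the choice among levels, which is the feature that~\cite{ABGO} added to the secretary problem. We do not estimate the size of this loss, and we do not claim a numerical improvement of the bound $0.36437$ for full feedback and unrestricted $B$. Finally, we show that full feedback gives a ratio above $0.254$ on the two extremes mentioned above (Theorem~\ref{th:sep}). On that class, the two kinds of feedback are provably different.

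\subsection{Related work}
The submodular knapsack secretary problem was studied in~\cite{BHZ,FNS}, and recently by Klimm and Knaack~\cite{KK}. We do not claim that $1/27$ competes with the best algorithms for full feedback. For a large cardinality constraint, Abdi et al.~\cite{ABHM} showed that the optimal ratio tends to $1-1/e$. For linear objectives under a knapsack constraint, Balkanski et al.~\cite{BCFT} gave a $0.178$-competitive algorithm and ruled out $1/e-0.001$, while Garbea, Patel and Pountourakis~\cite{GPP} proved the bound $0.36437$.

The work closest to our first barrier is that of Abels et al.~\cite{ALSS}. They used the conflict between unit items and items that fill the knapsack to prove a bound of $1/(e+1)$ for algorithms that see only relative ranks. We borrow this conflict. Our algorithms see exact values, and it is submodularity that conceals the total worth of the small items. To get below $1/4$, we add a hidden bipartition of the kind used by Mirrokni, Schapira and Vondr\'ak~\cite{MSV}. The weights in our analysis are the continuous form of the dual solution to the secretary linear program of Buchbinder, Jain and Singh~\cite{BJS}. On the algorithmic side, adjusting a price according to the pace of spending is a familiar idea in online packing (e.g.,~\cite{AD}). The coin toss and the use of arrival times follow~\cite{FNS,ABGO}, and Theorem~\ref{th:sep} uses a recursion of Kesselheim and T\"onnis~\cite{KT}.

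\section{Preliminaries}
An instance has $n$ agents, a budget $B$, capacities $c_i\le B$, and a monotone function $f:\mathbb N^n\to\mathbb R_+$ with $f(0)=0$. The function is \emph{submodular}: $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$, where $\vee$ and $\wedge$ are the coordinate-wise maximum and minimum. An allocation $b$ is feasible if $b\le c$ and $|b|=\sum_ib_i\le B$. We write $\opt$ for the best feasible value, $\chi_i$ for the $i$th unit vector, and $v_i=f(c_i\chi_i)$.

Agents arrive in a uniformly random order. When agent $i$ arrives, the algorithm learns $c_i$ and fixes $b_i$. It is \emph{$\alpha$-competitive} on a class of instances if $\E[f(b)]\ge\alpha\opt$ for each of them. By sorting $n$ uniform samples in advance, an algorithm can give the agents independent uniform arrival times $t_i\in[0,1]$.

\begin{definition}
Let $b$ be the current allocation and let $i$ be the arriving agent. With \emph{marginal feedback}, the algorithm learns $f(b\vee k\chi_i)-f(b)$ for all $k\le c_i$. With \emph{$r$-local feedback}, it learns $f(x)$ for all $x$ that are supported on the arrived agents and differ from $b$ in at most $r$ coordinates. \emph{Full feedback} is the case $r=n$.
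\end{definition}

\begin{definition}
Agent $i$ is \emph{all-or-nothing} if every level below $c_i$ has the same effect on $f$ as level $0$. An instance is \emph{solo} if $\max_iv_i=\opt$, and \emph{$\beta$-light} if $\max_iv_i\le\beta\opt$. It is \emph{$\beta$-mixed} if some optimal allocation $o$ has $f(o_i\chi_i)\le\beta\opt$ for all but at most one agent.
\end{definition}

Both solo and $\beta$-light instances are $\beta$-mixed. We use two facts from~\cite[Lemmas~2.2 and~2.3]{SKIK}. First, $f(x\vee k\chi_i)-f(x)$ is non-increasing in $x$. Second,
\begin{equation}\label{eq:sub}
f(x\vee y)\le f(x)+\sum_i\big(f(x\vee y_i\chi_i)-f(x)\big).
\end{equation}
Given an allocation $o$, insert its coordinates in a fixed order, and call the increment $w_i$ caused by $o_i$ the \emph{weight} of agent $i$. The weights sum to $f(o)$. By the first fact, $w_i\le f(o_i\chi_i)$, and the restriction of $o$ to any set $I$ satisfies $f(o|_I)\ge\sum_{i\in I}w_i$. Recall also that $\min\{f,C\}$ is monotone and submodular for every constant $C\ge0$. We write $x^+=\max\{x,0\}$ and $\E[X;\mathcal E]=\E[X\one_{\mathcal E}]$.

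\section{A Marginal Feedback Model}
We first develop a distribution of dominant agents that underlies both barriers. We then prove the first barrier, and finally present the algorithms.

\subsection{A random ladder of agents}
A \emph{ladder} consists of $N$ independent and identically distributed groups, numbered $1,\dots,N$. Each group has a random type, which determines whether it has one agent or two. Every agent has an independent uniform arrival time. An integer $K$ is drawn uniformly from $\{1,\dots,N\}$, and only groups $1,\dots,K$ appear. In our applications, each group is far more valuable than its predecessor.

A \emph{strategy} watches the arrivals in real time, including their group numbers, and makes payments. It has private randomness and is not told $K$. Its \emph{first move} is its first positive payment. Let $T$ be the time of this move, with $T=1$ if there is none, and let $A(t)=\Pr[T\ge t]$. A payment is \emph{leading} if it goes to the highest group seen so far. The first move is a \emph{hit} if it goes to group $K$.

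Let $t^*$ be the first arrival time of group $K$. Its distribution function $F$ is continuous and strictly increasing, and $F(t)\ge t$. Define
\[
\omega(x)=(1+\ln x)^+,\qquad
\psi(x)=\int_x^1\omega(y)\,dy=\begin{cases}1/e,&x\le1/e,\\ x\ln(1/x),&x\ge1/e.\end{cases}
\]
The function $\psi$ is concave, and $x(1-\omega(x))\le\psi(x)$. Let $\varepsilon_N=2\ln(N+1)/N$.

\begin{lemma}\label{lem:ladder}
For every strategy, each of the following identities holds up to an additive error of $\varepsilon_N$.
\begin{enumerate}
\item[(a)] $\E[h;\hit]=\E[hF(T);\text{the first move is leading}]$, whenever $h\in[-1,1]$ is determined by the time and amount of the first move and by the type and arrival times of the group receiving it.
\item[(b)] $\E[h;T\ge t^*]=\E[hA(t^*)]$, whenever $h\in[0,1]$ is determined by $t^*$ and the type of group $K$.
\item[(c)] $\E[\psi(F(T))]+\E[\omega(F(t^*));T\ge t^*]=1/e$.
\end{enumerate}
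\end{lemma}
\begin{proof}
Run the strategy for each of $K=0,1,\dots,N$, with the same groups and private randomness. Let $T_l$ and $h_l$ be the values of $T$ and $h$ in run $l$, and let $H_l$ be the event that this run makes a hit. These do not depend on the groups above $l$.

The first move of run $l+j$ is a leading move to group $l$ exactly when $H_l$ occurs and none of the groups $l+1,\dots,l+j$ has appeared by time $T_l$. Hence, the right side of (a) is
\[
\frac1N\sum_{l=1}^N\E\Big[h_lF(T_l)\sum_{j=0}^{N-l}(1-F(T_l))^j;H_l\Big]
=\frac1N\sum_{l=1}^N\E\big[h_l\big(1-(1-F(T_l))^{N-l+1}\big);H_l\big].
\]
On $H_l$, the time $T_l$ is one of the at most two arrival times in group $l$. The difference from the left side is therefore at most $\frac2N\sum_l\int_0^1(1-t)^{N-l+1}dt\le\varepsilon_N$.

Runs $l$ and $l-1$ agree until group $l$ appears, and $T_{l-1}$ is independent of that group. Thus, (b) is exact when $A(t)$ is replaced by $\frac1N\sum_{l=1}^N\Pr[T_{l-1}\ge t]$, which differs from $A(t)$ by at most $1/N$. Finally, $F(t^*)$ is uniform, so
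\[
\E[\omega(F(t^*))A(t^*)]=\E\int_0^{F(T)}\omega(y)\,dy=1/e-\E[\psi(F(T))].
\]
Now (c) follows from (b).
\end{proof}

An algorithm for $n$ agents induces a strategy as follows. Arrange $n$ \emph{background} agents in a uniformly random order. A ladder agent with time $t$ replaces the agent in position $\lceil nt\rceil$, inherits its name, and is shown to the algorithm at time $t$. A background agent that remains in position $u$ is shown at time $u/n$. If two ladder agents claim the same position, the later one is not shown. Such a collision has probability $O(N^2/n)$. Conditioned on its absence, the names given to the ladder agents are independent of the order of the names. The algorithm then faces a random instance in a uniformly random order, and its guarantee applies.

\subsection{A barrier below one quarter}
\begin{theorem}\label{th:quarter}
For every $\beta>0$ there is $\delta_0>0$ such that the following holds for all sufficiently large $n$ divisible by $3$. No algorithm with $\delta_0n$-local feedback is $0.2493$-competitive on the instances with $n$ all-or-nothing agents that are solo or $\beta$-light.
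\end{theorem}
\begin{proof}
Fix a large $N$ and a small $\eta\le\beta/2$, and set $\delta=\eta^{N+1}$ and $\delta_0=\delta/6$. Let $n=3k$ and $B=k^2+k-1$. A query differs from the current allocation in at most $\delta k/2$ coordinates. Terms $o(1)$ refer to $k\to\infty$. We call an agent \emph{funded} if it receives at least its capacity.

\smallskip\noindent{\bf The instances.}
The background has $k$ \emph{unit} agents of capacity $1$ and $2k$ \emph{grid} agents of capacity $k$. At most $k$ grid agents can be funded within the budget. A uniformly random half of the grid agents are \emph{rows}, and the others are \emph{columns}. If an allocation funds $xk$ rows, $yk$ columns and $zk$ unit agents, its background value is
\[
g=0.91\,\Phi(x,y)+0.09\,z,\qquad
\Phi(x,y)=x+y-\frac{(x+y)^2}{4}+\frac{\big((|x-y|-\delta)^+\big)^2}{4}.
\]
The partial derivative
\[
\Phi_x=1-\frac{x+y}2+\frac{\operatorname{sgn}(x-y)(|x-y|-\delta)^+}2
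\]
is non-increasing in both variables. It equals $1$ at $(0,0)$ and $0$ at $(1,1)$, and the same holds for $\Phi_y$. Thus, $g$ is a monotone submodular function of the funded set, with marginals at most $1/k$. The funded sets of $b\vee b'$ and $b\wedge b'$ are the union and the intersection of those of $b$ and $b'$. Hence, $g$ is also submodular over the lattice.

Group $l$ of the ladder is a single agent of capacity $B$, which contributes $\eta^{N+1-l}$ if it is funded. In particular, $F(t)=t$. Let $d(b)$ be the total contribution of the ladder, and consider the two objectives
\[
f_{\rm solo}=d+\min\{g,\delta\},\qquad f_{\rm light}=d+g.
\]
Under $f_{\rm solo}$, it is optimal to fund ladder agent $K$, and every other feasible allocation has value at most $\eta\opt$. Under $f_{\rm light}$, funding all rows and as many unit agents as possible gives $\opt\ge1-\delta/2-o(1)$. This instance is therefore $\beta$-light.

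Before the first move, every query has $g\le\delta/2$ and receives the same answer under both objectives. Consequently, the algorithm makes the same first move in both cases. Let $Q$ be the event that it does \emph{not} start by paying $B$ to a ladder agent. On $Q$, no ladder agent is ever funded. Suppose that the algorithm is $\alpha$-competitive.

\smallskip\noindent{\bf The solo case.}
We have $\alpha\le\Pr[\hit,\neg Q]+\eta+o(1)$. Write $1=\omega(T)+(1-\omega(T))$ on this event, and apply Lemma~\ref{lem:ladder}(a) to the second term. This gives
\[
\Pr[\hit,\neg Q]\le\E[\omega(t^*);T\ge t^*]+\E[\psi(T);\neg Q]+\varepsilon_N .
\]
By Lemma~\ref{lem:ladder}(c), we conclude that
\begin{equation}\label{eq:solo}
\alpha\le1/e-\E[\psi(T);Q]+2\varepsilon_N+\eta+o(1).
\end{equation}

\smallskip\noindent{\bf The light case.}
We first argue that the algorithm does not discover the bipartition. Consider an ideal oracle, obtained by deleting the last term of $\Phi$. The run against this oracle is independent of the bipartition, and it funds a sequence of at most $k$ grid agents. We apply Hoeffding's inequality for sampling without replacement. With probability at least $1-2k\exp(-\delta^2k/8)$, the numbers of rows and columns differ by at most $\delta k/2$ in every prefix of this sequence. In that case, every permitted query has $|x-y|\le\delta$. The real and ideal runs then coincide, and have the same final value.

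Next, with probability $1-o(1)$, every suffix of the order contains its expected numbers of grid and unit agents, up to $o(k)$. Nothing is paid before time $T$, so the final allocation satisfies
\[
x+y\le\min\{1,2(1-T)\}+o(1),\qquad z\le1-T+o(1).
\]
Its value on $Q$ is therefore at most $\rho(T)+o(1)$, where
\[
\rho(t)=0.91\big(1-\max\{t,1/2\}^2\big)+0.09(1-t).
\]
Outside $Q$, its value is at most $\eta$. It follows that
\begin{equation}\label{eq:light}
\alpha\le\E[\rho(T);Q]+2\eta+o(1).
\end{equation}

Claim~\ref{cl:numeric} in the Appendix shows that $0.476\rho\le\psi$ on $[0,1]$. Adding $0.476$ times~\eqref{eq:light} to~\eqref{eq:solo} yields
\[
1.476\,\alpha\le1/e+2\varepsilon_N+2\eta+o(1).
\]
Since $1/(1.476e)<0.24925$, the theorem follows by taking $N$ large and $\eta$ small.
\end{proof}

A simpler version of the construction lives in the Budgeted Triggering model~\cite{ABGO}. We need only the following special case. The arriving agents have followers, who do not arrive themselves. An agent is influenced if it receives a positive budget. It influences a follower if its budget reaches the triggering value of the edge between them. The objective counts the influenced nodes.

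\begin{theorem}\label{th:trigger}
For Budgeted Triggering functions, no algorithm with marginal feedback has a competitive ratio above $1/(e+1)$.
\end{theorem}
\begin{proof}
Let $B=n$, and choose integers $Z\gg n\gg\eta^{-N}$, with $1/\eta$ an integer. Ladder agent $l$ has capacity $B$ and $Z\eta^{-l}$ private followers with triggering value $B$. Each background agent has capacity $1$ and $Z$ followers with triggering value $1$. These followers are either common to all background agents or private to each. The feedback is the same in both cases until the first move.

With common followers, we obtain~\eqref{eq:solo} as before. With private followers, $\opt\ge(n-N)Z$, and the value on $Q$ is at most $(1-T+o(1))nZ$. Hence, $\alpha\le\E[1-T;Q]+o(1)$. Concavity gives $\psi(t)\ge(1-t)/e$, and thus $(1+1/e)\alpha\le1/e+2\varepsilon_N+\eta+o(1)$.
\end{proof}

\subsection{Algorithms with marginal feedback}
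\begin{theorem}\label{th:alg}
With marginal feedback, there is a $1/27$-competitive algorithm for all instances. Moreover, for every $\xi>0$ there is $\beta>0$ such that the following ratios are attainable on $\beta$-mixed instances: $1/(e+2)-\xi$ in general, and $(e-1)/e^2-\xi$ if the agents are all-or-nothing.
\end{theorem}

The main component is a rule that we call \textsc{Balance}. Define the \emph{balance} at time $t$ as $D=t-|b|/B$. The rule has a parameter $\Lambda>0$, and it starts at a time $\theta$ from an allocation $b^0$ with balance $D_0>0$. It gives an arriving agent $i$ the smallest level $k$ that maximizes
\[
f(b\vee k\chi_i)-f(b)+\Lambda\ln(D-k/B),\qquad 0\le k\le c_i,\quad k<DB.
\]
The balance stays positive, so the allocation is feasible.

\begin{lemma}\label{lem:balance}
Condition on the history up to time $\theta$. Let $o$ be a feasible allocation to agents that have not yet arrived, with $f(b^0\vee o_i\chi_i)-f(b^0)\le m$ for all $i$, where $m>0$. Set
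\[
V=f(b^0\vee o)-f(b^0),\qquad \phi=\frac\Lambda m\big(1-e^{-m/\Lambda}\big),\qquad \ell=\Lambda\ln(1/D_0).
\]
The expected gain of \textsc{Balance} is at least
\begin{enumerate}
\item[(a)] $\phi(1-\theta)V/4-\ell/2$;
\item[(b)] $(1/2-o(1))\phi V-\ell/2$, where $o(1)$ tends to zero with $\theta$ and $\max_io_i/B$;
\item[(c)] $(1-e^{-\phi(1-\theta)^2})V-\ell$, if the agents are all-or-nothing.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G(t)$ be the gain by time $t$. Define $\tau=\Lambda/D$, $s_i=o_i/B$ and $P=G+\Lambda\ln(D/D_0)$. The potential $P$ starts at zero, grows at rate $\tau$ between arrivals, and never jumps down. Therefore,
\begin{equation}\label{eq:tau}
\int_\theta^1\tau\,dt\le P(1)\le G(1)+\ell.
\end{equation}
Define the price of level $o_i$ as $\pi_i=-\Lambda\ln(1-s_i/D)$, or $\infty$ if $s_i\ge D$. For $0\le y\le m$, we have
\begin{equation}\label{eq:price}
(y-\pi_i)^+\ge\Lambda(1-e^{-y/\Lambda})-\tau s_i\ge\phi y-\tau s_i .
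\end{equation}
The second inequality holds by concavity. The first is trivial when $s_i/D\ge1-e^{-y/\Lambda}$. Below this point, the difference between its two sides decreases in $s_i/D$, and it vanishes at the point itself.

Evaluate $\pi_i$ just before agent $i$ is served. We claim that right afterwards, the marginal of level $o_i$ is at most $\pi_i$. Indeed, either the chosen level is at least $o_i$, or it was preferred to $o_i$. Let $w_i\le m$ be the weights of $o$ for the function $f(b^0\vee\cdot)-f(b^0)$. Applying~\eqref{eq:sub} to the final allocation and to the agents with $w_i>\pi_i$, we get $G(1)\ge\sum_i(w_i-\pi_i)^+$.

Let $S(t)=\sum_{i:t_i\ge t}s_i$ and $\lambda(t)=\min\{1,(1-t)/S(t)\}$. By~\eqref{eq:price},
\[
G(1)\ge\sum_i\lambda(t_i)\big(\phi w_i-\tau(t_i^-)s_i\big).
\]
An agent that has not yet arrived does so at rate $1/(1-t)$. The expectation of the subtracted sum is thus $\E\int_\theta^1\lambda\tau S/(1-t)\,dt\le\E\int_\theta^1\tau\,dt$. Together with~\eqref{eq:tau}, this gives
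\[
2\,\E[G(1)]\ge\phi\sum_iw_i\E[\lambda(t_i)]-\ell .
\]
Part (a) follows from $\lambda(t)\ge1-t$. For (b), let $s=\max_is_i$ and condition on $t_i=t$. By Chebyshev's inequality, $S(t)\le(1-t)/(1-\theta)+s+s^{1/4}$ with probability at least $1-\sqrt s$. Hence, $\E[\lambda(t_i)]=1-o(1)$.

We turn to (c). For an agent $i$ that arrives after $\theta$, consider the run from which it is deleted. Let $\sigma_i(t)\ge0$ be the jump in $P$ that $i$ would cause if it were inserted into that run at time $t$. This function is independent of $t_i$, whose density is $1/(1-\theta)\ge1$. So $\E[P]$ is absolutely continuous, and for almost every $t$,
\[
\frac{d}{dt}\E[P]\ge\E\Big[\tau+\sum_i\sigma_i\Big].
\]
Let $\Delta_i(t)$ be the marginal of level $o_i$ in the actual run. We claim that $\sigma_i\ge\phi\Delta_i-\tau s_i$. If $i$ has received nothing by time $t$, the two runs agree, and~\eqref{eq:price} applies. Otherwise, $i$ has received $c_i$, since it is all-or-nothing, and so $\Delta_i=0$.

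By~\eqref{eq:sub}, we have $\sum_i\Delta_i\ge V-G$. Since $\sum_i\sigma_i$ is non-negative, it is at least $(1-D_0)(\phi(V-G)-\tau)$. Furthermore, $D_0\tau\ge\Lambda(\ln(D_0/D))^+=(G-P)^+$. We conclude that
\[
\frac{d}{dt}\E[P]\ge(1-D_0)\phi\,(V-\E[P]).
\]
Integrating, and using $D_0\le\theta$ and~\eqref{eq:tau}, proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Both algorithms below compute a number $m$. If $m=0$, we skip \textsc{Balance}. In that case $V=0$, and the bounds that we use are trivial.

\smallskip\noindent{\bf All instances.}
Observe the agents that arrive by time $\theta=1/5$, and let $m$ be the largest $v_i$ in this sample, or $0$ if it is empty. Break ties between agents by independent random tags, and rename them so that $v_1\ge v_2\ge\cdots$. Then $\E[m]=\sum_j\theta(1-\theta)^{j-1}v_j$.

With probability $5/8$, give its capacity to the first later agent that outranks the whole sample. If the best rank in the sample is $j+1\ge2$, this earns at least $v_j$. An empty sample earns at least $v_n$. The expected value is therefore at least $\sum_j\theta(1-\theta)^jv_j=0.8\,\E[m]$.

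With probability $3/8$, run \textsc{Balance} with $\Lambda=m$. Restrict an optimal allocation to the agents outside the sample that have $v_i\le m$. Since $\Pr[v_j>m]\le(1-\theta)^j$, the weights show that this restriction has expected value at least $0.8\,\opt-4\,\E[m]$. By Lemma~\ref{lem:balance}(a), the expected gain is at least
\[
\frac{1-1/e}{5}\big(0.8\,\opt-4\,\E[m]\big)-\frac{\ln5}2\E[m]\ge0.101\,\opt-1.32\,\E[m].
\]
Overall, we earn at least $\frac38\cdot0.101\,\opt\ge\opt/27$.

\smallskip\noindent{\bf Mixed instances.}
Let $\gamma=1-1/e$ if the agents are all-or-nothing, and $\gamma=1/2$ otherwise. Let $1/\epsilon$ be a large integer, $J=\epsilon^{-3}$ and $\delta=\epsilon/(2J)$. Divide $[0,\epsilon]$ into $J$ equal rounds. The \emph{score} of agent $i$ in a round is the marginal of level $\min\{c_i,\lfloor\delta B\rfloor\}$ at the start of that round. In round $j$, observe the first $\epsilon/J$ fraction of the round, and let $m_j$ be the largest score observed, or $0$ if there is none. Then give this level to the first later agent in the round whose score is at least $m_j$.

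Let $b^0$ be the resulting allocation, and let $m=\min_jm_j$. Run \textsc{Balance} from time $\epsilon$ with $\Lambda=m/\epsilon$. Note that $D_0\ge\epsilon/2$ and $\phi\ge1-\epsilon$.

Round $j$ gains less than $m_j$ only if its best agent is among those observed, which has probability at most $\epsilon/J$. So with probability at least $1-\epsilon$, we have $m\le f(b^0)/J$, and hence $\ell\le\epsilon^2\ln(2/\epsilon)f(b^0)\le f(b^0)/3$.

Let $o$ witness that the instance is $\beta$-mixed. Let $I$ consist of the non-exceptional agents with $t_i>\epsilon$, $o_i\le\delta B$ and $f(b^0\vee o_i\chi_i)-f(b^0)\le m$. At most $1/\delta$ agents violate the second condition. In a given round, each agent that has not yet arrived is observed independently with probability at least $\epsilon^2/J^2$. In expectation, at most $J^2/\epsilon^2$ of these agents have a score above $m_j$. An agent that violates only the third condition has such a score in the round attaining $m$. Summing weights, we get
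\[
\E[f(o|_I)]\ge\big(1-\epsilon-\beta(1/\delta+J^3/\epsilon^2)\big)\opt-\max_iv_i .
\]
Apply Lemma~\ref{lem:balance}(b) or (c) to $o|_I$. When $\ell\le f(b^0)/3$, the conditional expected value is at least
\[
f(b^0)+\gamma'\big(f(o|_I)-f(b^0)\big)-\ell\ge\gamma'f(o|_I),
\]
where $\gamma'\le\gamma<2/3$ tends to $\gamma$ as $\epsilon\to0$. Choosing first $\epsilon$ and then $\beta$ small, we obtain an expected value of at least $\gamma(\opt-\max_iv_i)-\xi\opt$.

Run this procedure with probability $1/(1+e\gamma)$. Otherwise, run the classical secretary algorithm~\cite{Dynkin}, which earns at least $\max_iv_i/e$ in expectation. The ratio is at least $1/(e+1/\gamma)-\xi$, as required.
\end{proof}

\section{A Full Feedback Model}
With full feedback, one large query separates $f_{\rm solo}$ from $f_{\rm light}$. We now present an obstacle that is unaffected by such queries. Afterwards, we verify that the bound of Theorem~\ref{th:quarter} fails for full feedback.

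\subsection{Two units of budget}
The idea is as follows. Consider an agent that yields almost all of its influence for half of the budget. If it is usually the only agent of its magnitude, a nearly optimal algorithm must give it the whole budget. Occasionally a twin arrives later, and then this decision forfeits almost half of the optimum. A twin also gives the algorithm a second chance, but we show that this does not make up for the loss.

\begin{theorem}\label{th:two}
There is $\epsilon_0>0$ such that, for all sufficiently large $n$, no algorithm with full feedback is $(1/e-\epsilon_0)$-competitive on the instances with $n$ agents, $B=2$ and $f(b)=\sum_if_i(b_i)$.
\end{theorem}
\begin{proof}
Set $a=0.99$, $\mu=0.001$ and $q=1/(2a)$, and let $p>0$ be small. All capacities are $2$, and background agents have no influence. Group $l$ has one of three types.
\begin{center}
\begin{tabular}{lccc}
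type & probability & agents & $(f_i(1),f_i(2))$\\ \hline
rigid & $1-\mu$ & one & $(0,1)\cdot\eta^{-l}$\\
single & $\mu-p$ & one & $(a,1)\cdot\eta^{-l}$\\
pair & $p$ & two & $(a,1)\cdot\eta^{-l}$
\end{tabular}
\end{center}
Thus, $F(t)=t+pt(1-t)$. Take $\eta=p^2$, then $N$ with $\varepsilon_N\le p^2$, and then any $n\ge N^2/p^2$. Suppose that for arbitrarily small $p$, some such $n$ admits a $(1/e-p^2)$-competitive algorithm. All asymptotic notation in this proof refers to $p\to0$.

Define the \emph{share} as the influence obtained from group $K$, divided by the most that this group can yield with two units. The denominator is $2a\eta^{-K}$ for a pair and $\eta^{-K}$ otherwise. Lower groups contribute at most $2\eta\opt$, so the expected share satisfies
\begin{equation}\label{eq:R}
R\ge1/e-O(p^2).
\end{equation}
We may assume that all payments are leading. Indeed, a strategy can merely simulate the other payments, and this does not change the share.

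\smallskip\noindent{\bf Bounding the share.}
Write $X=F(T)$. Let $U$ indicate that the first move pays one unit, and let $W$ indicate that it goes to the second arriving agent of a pair. After a hit, the share is at most
\[
s=\begin{cases}
a,&\text{if the group is not a pair and }U=1,\\
q,&\text{if the group is a pair, and }U=0\text{ or }W=1,\\
1,&\text{otherwise.}
\end{cases}
\]
If the first move is not a hit, group $K$ has not yet appeared. A positive share then requires that $U=1$ and that group $K$ is not rigid. The latter has conditional probability $(\mu-pT)/(1-pT)\le\mu$. Therefore, $R\le\E[s;\hit]+\mu\E[U]$.

Let $L=\E[\omega(F(t^*));T>t^*]$. Subtracting the identity of Lemma~\ref{lem:ladder}(c), we get
\[
R-1/e\le\E[s-(1-W)\omega(X);\hit]-L+\E[\mu U-\psi(X)]+O(p^2).
\]
Define $\zeta(x)=\min\{(1/(ex)-1)^+,1/4\}$, so that $1-\omega(x)+\zeta(x)=\min\{\psi(x)/x,5/4\}$. We claim that
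\[
\mu U-\psi(X)\le X\big(4\mu U-1+\omega(X)-\zeta(X)\big).
\]
For $X\ge1/4$, this is immediate. For $X<1/4$, the left side is at most $\mu-1/e$, while the right side is at least $-5/16$. Both sides vanish when there is no move. Applying Lemma~\ref{lem:ladder}(a), after scaling, gives
\[
R-1/e\le\E[s-1+4\mu U+W\omega(X)-\zeta(X);\hit]-L+O(p^2).
\]
We separate the terms according to the type of the group. Since $1-a-4\mu=0.006$,
\begin{equation}\label{eq:main}
R-1/e\le-C-(1-q)\Pr[\mathcal E]+Y+4\mu p+O(p^2).
\end{equation}
Here $\mathcal E$ is the event of a two-unit hit on the first agent of a pair, and
\begin{align*}
C&=L+\E[\zeta(X);\hit]+0.006\Pr[\hit,\ U=1,\ \text{group $K$ is single}],\\
Y&=\E[(\omega(X)-1+q)^+;\hit,\ W=1].
\end{align*}
Since $Y\le p$, inequalities~\eqref{eq:R} and~\eqref{eq:main} imply that $C=O(p)$.

\smallskip\noindent{\bf Two consequences of $C=O(p)$.}
First, hits before time $1/e$ have probability $o(1)$. To see this, fix $\nu>0$. For small $p$, the function $\zeta\circ F$ is bounded away from zero on $[0,1/e-\nu]$, so hits in this interval have probability $O_\nu(p)$. Hits in $[1/e-\nu,1/e]$ have probability at most $2\nu$. Now, $R\le\Pr[\hit]+\mu$, and pairs have probability $p$. By Lemma~\ref{lem:ladder}(b) and~\eqref{eq:R},
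\begin{equation}\label{eq:A}
\int_{1/e}^1A(t)\,dt\ge1/e-\mu-o(1).
\end{equation}

Second, let $\mathcal D$ be the event that $1/e\le t^*\le T$ and the strategy does not pay two units at time $t^*$. Then $\Pr[\mathcal D,\text{single}]=o(1)$. Indeed, one-unit payments are controlled by the last term of $C$. Zero payments are controlled by $L$, since $\omega\circ F$ is bounded away from zero on $[1/e+\nu,1]$.

Up to and including time $t^*$, a pair is indistinguishable from a single. The joint densities of these types and $t^*=t$ are $2p(1-t)$ and $\mu-p$, respectively. It follows that
\[
\Pr[\mathcal D,\text{pair}]\le\frac{2p}{\mu-p}\Pr[\mathcal D,\text{single}]=o(p).
\]

\smallskip\noindent{\bf The loss exceeds the second chance.}
By the last bound and Lemma~\ref{lem:ladder}(b),
\[
\Pr[\mathcal E]\ge p\int_{1/e}^12(1-t)A(t)\,dt-o(p)\ge p\,(1-1/e)(1/e-\mu)-o(p).
\]
The second step uses~\eqref{eq:A} and Chebyshev's integral inequality for the non-increasing functions $2(1-t)$ and $A(t)$. Hence, $(1-q)\Pr[\mathcal E]\ge0.114p-o(p)$.

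On the other hand, a hit on the second agent of a pair requires either $\mathcal D$ or $t^*<1/e$. Consequently,
\[
Y\le\frac{2p}e\int_{e^{-q}}^1(q+\ln t)\,dt+o(p)=\frac{2p}e(q-1+e^{-q})+o(p)\le0.080p+o(p).
\]
Substituting into~\eqref{eq:main} gives $R\le1/e-0.030p+o(p)$, which contradicts~\eqref{eq:R}.
\end{proof}

\subsection{Separating the two kinds of feedback}
\begin{theorem}\label{th:sep}
For sufficiently small $\beta>0$, there is an algorithm with full feedback and unrestricted running time that is $0.254$-competitive on all instances that are solo or $\beta$-light.
\end{theorem}
\begin{proof}
We may assume that $n$ is large, by inserting agents without influence at random positions. Let $\sigma=e^{-1/e}$, so that $\sigma/e=\sigma\ln(1/\sigma)>0.2546$. Set $j_0=\lceil\sigma n/e\rceil$ and $j_1=\lceil\sigma n\rceil$. Let $\opt_j$ be the optimum for the first $j$ agents. Let $x^j$ be a best feasible allocation to these agents with all levels at most $\sqrt\beta B$, chosen as a function of their set only.

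In positions $j_0<j\le j_1$, the algorithm checks whether the arriving agent $i$ has the largest $v_i$ so far, with ties broken by random tags, and $v_i=\opt_j$. If so, it pays $c_i$ and stops. In positions $j>j_1$, it pays the \emph{request} $x^j_i$ whenever the budget permits.

In a solo instance, the best agent is selected if it arrives in a position $j\in(j_0,j_1]$ and the best of its predecessors is among the first $j_0$ agents. This has probability at least $(j_0/n)\ln(j_1/j_0)$, which tends to $\sigma/e$.

In a $\beta$-light instance, the algorithm stops early only if $\opt_{j_0}\le\beta\opt$. By Chebyshev's inequality for the weights of an optimal allocation, this has probability $O(\beta)$. Deleting the levels above $\sqrt\beta B$ from that allocation leaves a weight of at least $V=(1-\sqrt\beta)\opt$. Hence, $\E[f(x^j)]\ge(j/n)V$.

Define the requests regardless of whether the algorithm stops, and expose the order backwards, as in~\cite{KT}. The agent in position $j$ is then uniform among the first $j$. Let $h_j$ be the expected value of $\min\{f,\opt\}$ on the requests from positions $j,\dots,n$. By~\eqref{eq:sub}, we have $h_j\ge(1-1/j)h_{j+1}+V/n$. Therefore,
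\[
h_{j_1+1}\ge\frac{j_1}n\ln\frac n{j_1}\cdot V .
\]
The request in position $j$ is at most $\sqrt\beta B$ and has conditional mean at most $B/j$. These means sum to at most $B/e$. By Chebyshev's inequality for martingales, the requests exceed $B$ with probability $O(\sqrt\beta)$. Early stopping and overflow each lose at most $\opt$ of the truncated value. So for large $n$, the ratio is at least $\sigma\ln(1/\sigma)-O(\sqrt\beta)-o(1)$.
\end{proof}

\appendix
\section{Additional details}
\begin{claim}\label{cl:numeric}
Let $\kappa=0.476$. Then $\kappa\rho(t)\le\psi(t)$ for all $t\in[0,1]$.
\end{claim}
\begin{proof}
On $[0,1/2]$, the function $\rho$ is linear and $\psi$ is concave, so it suffices to check the endpoints:
\[
\kappa\rho(0)=0.36771<1/e,\qquad \kappa\rho(1/2)=0.34629<(\ln2)/2 .
\]
On $[1/2,1]$, let
\[
u(t)=\frac{\psi(t)-\kappa\rho(t)}t=\ln(1/t)-\kappa\,(1/t-0.09-0.91t).
\]
We have $u(1/2)>0$ and $u(1)=0$. The quadratic $t^2u'(t)=0.91\kappa t^2-t+\kappa$ is positive at $1/2$ and negative at $1$, so it changes sign exactly once between them. Thus, $u$ first increases and then decreases to zero, and it is non-negative throughout.
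\end{proof}

\end{document}
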